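# Sharp Limits on the Number of Subsets in Rank-Based Divide-and-Conquer Cox Regression without Proportional Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer (DAC) Cox regression splits $n_0$ subjects into $K$ subsets and forms risk sets within each subset. Wang and others (2018) showed that their algorithm matches the full-sample estimator up to $o_p(n_0^{-1/2})$ when the Cox model holds and $K=o(n_0^{1/2})$. We determine how large $K$ can be if this guarantee for the unpenalized fit is to hold uniformly, whether or not hazards are proportional. We assume a fixed number of bounded covariates, a bounded limiting coefficient and nondegenerate information, and we consider every estimator computed from within-subset risk sets. With unrestricted follow-up, the guarantee is attainable if and only if $K=o(n_0^{1/2}\log n_0)$. If a fixed fraction of the population is at risk at all event times, the largest possible $K$ has order $n_0/\log n_0$. We also find its order in the intermediate cases. The limits are attained by a polynomial correction of the subset scores. The lower bounds use two cohorts whose within-subset event orders are nearly indistinguishable, built from an identity in quantum control.

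*Key words:* Cox model; divide-and-conquer; minimax lower bound; model misspecification; polynomial approximation.

## 1. Introduction

Risk prediction models are now fitted to health records on millions of patients. At this scale the proportional hazards assumption can seldom be taken literally. The maximum partial likelihood (PL) estimator is still a standard summary, since it estimates a least false coefficient at the usual rate (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). A computational substitute for this estimator should therefore reproduce it even when the model is wrong.

The $\mathrm{DAC}_{\rm lin}$ algorithm of Wang and others (2018) fits one subset, updates the fit with averaged subset scores, and then applies an adaptive LASSO. Its theory assumes the Cox model and $K=o(n_0^{1/2})$. Later work permits more subsets, again under the model. Bayle, Fan and Lou (2023) weakened the restriction on $K$ by iteration in high dimensions. Zeng and others (2024) proved root-$n_0$ consistency for batches of fixed size, with variance approaching the information bound as the batches grow.

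These results use the fact that every subset score has mean zero at the true coefficient. Under misspecification, sampling the risk sets changes the target, as Xiang and Langholz (1999) observed for nested case-control studies. Other methods work with pooled risk sets (Lu and others, 2015; Iashchinskaia and Gladin, 2026), but they must compare times across the whole sample. We know of no earlier result on how small the subsets can be when neither the model nor such comparisons are available.

In this paper we answer that question for a fixed number of bounded, possibly time-dependent covariates. The table gives the limits on $K$ for uniform reproduction of the unpenalized full-sample fit, under the conditions of Section 2.1.

| Follow-up | $\mathrm{DAC}_{\rm lin}$ (Theorem 2) | Best use of within-subset risk sets (Theorem 1) |
|---|---|---|
| Unrestricted | $o(n_0^{1/2}/\log n_0)$ | $o(n_0^{1/2}\log n_0)$ |
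| Fixed fraction at risk at every event | $o(n_0^{1/2})$ | order $n_0/\log n_0$ |

With unrestricted follow-up, the condition of Wang and others can thus be improved by one logarithm and no more. With a fixed fraction at risk, it is sharp for their algorithm but far from the best possible.

Our bias correction adapts the polynomial method for entropy and support size estimation (Jiao and others, 2015; Wu and Yang, 2016, 2019). The moment matching behind the lower bounds in that literature is not enough here, because a subset reveals the order of its events. We must match exponentially many ordered patterns at once. We do so with the trigonometric cancellation that Yang and Liu (2008) used to prove the universality of Uhrig's (2007) decoupling sequence.

Section 2 presents the corrected algorithm and the main results. Section 3 gives the example behind the lower bound, and Section 4 discusses scope. Proofs are in the Appendix.

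## 2. Methods

### 2.1 Notation and Settings

We observe independent copies $D_1,\dots,D_{n_0}$ of $D=(X,\Delta,Z(\cdot))$. Here $X$ is the follow-up time, $\Delta$ is the event indicator, and $Z(t)\in[-1,1]^p$ is a jointly measurable covariate process with $p$ fixed. The subjects are divided once, independently of the data, into subsets $\Omega_1,\dots,\Omega_K$ of size $n=n_0/K\ge2$. Ties are allowed and are handled by Breslow's convention.

Fix $b\ge1$ and $0<\kappa\le1/5$. Let $y(t)=P(X\ge t)$ and define

$$
w_j(t,\beta)=\tfrac12e^{-b-2}I(X_j\ge t)e^{\beta^{\mathsf T}Z_j(t)},\quad s(t,\beta)=Ew_j(t,\beta),\quad \mu(t,\beta)=\frac{E\{w_j(t,\beta)Z_j(t)\}}{s(t,\beta)}.
$$

The population score is $U(\beta)=E[\Delta\{Z(X)-\mu(X,\beta)\}]$, and the information is $A(\beta)=-\partial U/\partial\beta^{\mathsf T}$. For $\alpha\in[0,1/2]$, let $\mathcal P_\alpha$ be the set of laws of $D$ satisfying:

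* **(C1)** $U$ has a root $\beta^*$ with $\|\beta^*\|_1\le b$ and $A(\beta^*)\succeq\kappa I$.
* **(C2)** $y(X)\ge\alpha$ almost surely on $\{\Delta=1\}$.

No model for the hazard is assumed. The number $\alpha$ may depend on $n_0$, and $\alpha=0$ means unrestricted follow-up.

For an index set $\Omega$, let $\bar Z_\Omega(t,\beta)$ be the $w$-weighted mean of its covariates, and put

$$
\hat U_\Omega(\beta)=|\Omega|^{-1}\sum_{i\in\Omega}\Delta_i\{Z_i(X_i)-\bar Z_\Omega(X_i,\beta)\},\qquad \hat A_\Omega=-\partial\hat U_\Omega/\partial\beta^{\mathsf T}.
$$

Write $\hat U_{\rm DAC},\hat A_{\rm DAC}$ for the averages over the $K$ subsets, and $\hat U_{\rm full},\hat A_{\rm full}$ for the full-sample versions. The full-sample estimator $\tilde\beta_{\rm full}$ is the root of $\hat U_{\rm full}$. Any estimator that is not uniquely defined is set to zero.

An estimator $\hat\beta$ **reproduces the full-sample fit** on $\mathcal P_\alpha$ if, for every $\epsilon>0$,

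$$
\sup_{P\in\mathcal P_\alpha}P\big(n_0^{1/2}\|\hat\beta-\tilde\beta_{\rm full}\|>\epsilon\big)\to0 .
$$

The **subset-rank data** are the values $\Delta_i$, $I(X_j\ge X_i)$ and $I(X_j\ge X_i)Z_j(X_i)$ for all $i,j$ in the same subset. A **subset-rank estimator** is any function of these data, possibly randomized. This covers every way of combining the subset PL functions, including $\mathrm{DAC}_{\rm lin}$, averaging, majority voting, the estimator of Bayle, Fan and Lou, and the fixed-batch estimator of Zeng and others.

### 2.2 The $\mathrm{DAC}_{\rm poly}$ Algorithm

A subset score is biased because the ratio $\bar Z_\Omega$ is biased for $\mu$. Suppose instead that each control is retained with probability $w_j$. Given that some are retained, their ordinary mean is unbiased for $\mu$. The only difficulty is that none may be retained, and we compensate for this by reweighting the outcomes in which few are.

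Let $\mathcal R_i$ be the set of controls for subject $i$, namely the other members of its subset with $X_j\ge X_i$. Given constants $\rho_0=1,\rho_1,\rho_2,\dots$, define

$$
\psi_i(\beta)=\sum_{\emptyset\ne S\subseteq\mathcal R_i}(1-\rho_{|S|})\Big(Z_i-\frac1{|S|}\sum_{j\in S}Z_j\Big)\prod_{j\in S}w_j\prod_{j\in\mathcal R_i\setminus S}(1-w_j),\tag{2.1}
$$

with all processes evaluated at $X_i$. The sum can be computed in polynomial time by adding one control at a time and keeping track of $|S|$. The corrected score is $\hat U_{\rm poly}=n_0^{-1}\sum_i\Delta_i\psi_i$.

Subjects not at risk have $w_j=0$, so $\mathcal R_i$ in (2.1) may be replaced by all $n-1$ other members of the subset. Independence then gives

$$
E(\psi_i\mid D_i)=(Z_i-\mu)\{1-r(s)\},\qquad r(s)=\sum_{j=0}^{n-1}\rho_j\binom{n-1}{j}s^j(1-s)^{n-1-j}.\tag{2.2}
$$

To make $r$ small, set $m=\lfloor(\log n)/8\rfloor$ and $\eta=6m/(n-1)$. For an integer $2\le l\le m$, let $k=\lfloor m/l\rfloor$. Define the polynomial $q(v)=\sum_jq_jv^j$, of degree $l(k-1)\le m$, by

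$$
q(\sin^2\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^{2l},\qquad\text{and take}\qquad \rho_j=q_j\,\eta^{-j}\Big/\binom{n-1}{j}.\tag{2.3}
$$

The algorithm has three steps.

* **Step (i).** Let $\beta^{[0]}$ maximize the PL of $\Omega_1$.
* **Step (ii).** For $\iota=1,\dots,\mathcal I$, set $\beta^{[\iota]}=\beta^{[\iota-1]}+\hat A_{\rm DAC}(\beta^{[\iota-1]})^{-1}\hat U_{\rm poly}(\beta^{[\iota-1]})$. Call the result $\tilde\beta_{\rm poly}$.
* **Step (iii).** If a sparse fit is wanted, minimize $\frac12(\beta-\tilde\beta)^{\mathsf T}\hat A(\beta-\tilde\beta)+\lambda\sum_j|\beta_j|/|\tilde\beta_j|^\gamma$, where $\gamma>0$, $\tilde\beta=\tilde\beta_{\rm poly}$ and $\hat A=\hat A_{\rm DAC}(\tilde\beta)$.

Using $\hat U_{\rm DAC}$ in step (ii) gives $\mathrm{DAC}_{\rm lin}$, whose unpenalized output we denote by $\tilde\beta_{\rm lin}$.

### 2.3 Tuning and Limits on the Number of Subsets

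If $\alpha n_0^{1/2}=O(1)$, we take $l=2$. If $\alpha n_0^{1/2}\to\infty$, we put $h=\log(\alpha n_0^{1/2})$ and take $l=\lceil2h\rceil$ when $h<(\log n_0)/100$. For larger $h$ we replace (2.3) by $\rho_j=0$ for all $j\ge1$. We use $\mathcal I=\lceil2\log n_0/\log n\rceil$ iterations, although $\mathcal I=2$ is enough whenever $n^3/n_0\to\infty$.

**Theorem 1.**

*(a) Suppose $\alpha n_0^{1/2}=O(1)$. Some subset-rank estimator reproduces the full-sample fit on $\mathcal P_\alpha$ if and only if*
$$K=o(n_0^{1/2}\log n_0).$$

*(b) Suppose $\alpha n_0^{1/2}\to\infty$, and let*
$$K^*=\frac{\alpha\,n_0\log n_0}{\log^2(\alpha n_0^{1/2})}.$$
*Such an estimator exists if $K\le c_bK^*$, where $c_b>0$ depends only on $b$. None exists if $K\ge200K^*$.*

*Under either sufficient condition, $\tilde\beta_{\rm poly}$ is such an estimator.*

The next result shows how much of this range is lost without the correction.

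**Theorem 2.** *Suppose $n\to\infty$ and $\mathcal I\ge2$ is fixed. Then $\tilde\beta_{\rm lin}$ reproduces the full-sample fit on $\mathcal P_\alpha$ if and only if*
$$K\{1+\log\min(n,1/\alpha)\}=o(n_0^{1/2}).$$

The restriction to ranks can be exchanged for a restriction on messages. In a *finite protocol*, each subset sees all its own data, including the times. The subsets take turns writing on a common board according to deterministic rules, and the estimate is a function of the board. The number of bits written is at most a finite bound, which may grow arbitrarily fast with $n_0$.

**Corollary 1.** *The limits in Theorem 1 also hold with finite protocols in place of subset-rank estimators.*

The positive results carry over to step (iii) by the argument of Wang and Leng (2007). Fix a law, let $\mathcal A$ be the support of $\beta^*$, and let $n_0^{1/2}\lambda\to0$ and $n_0^{(1+\gamma)/2}\lambda\to\infty$. The minimizer among vectors supported on $\mathcal A$ is

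$$\tilde\beta_{\mathcal A}+\hat A_{\mathcal{AA}}^{-1}\hat A_{\mathcal{AA}^c}\tilde\beta_{\mathcal A^c}+O_p(\lambda).$$

At this point the gradient of the quadratic term off $\mathcal A$ is $O_p(n_0^{-1/2})$, which is of smaller order than the penalty weights there. The point is therefore the global minimizer with probability tending to one. Hence step (iii) selects $\mathcal A$ and agrees with its full-sample version up to $o_p(n_0^{-1/2})$.

## 3. Two Cohorts That Subsets Cannot Distinguish

Put

$$L=\lceil2\log n_0\rceil,\qquad M=\min(n+1,L),\qquad \delta=M/(8n).$$

Then $M\ge2$ and $\delta\le3/16$. Let $f$ vanish outside the window $[\alpha,\alpha+\delta]$, and inside it set

$$
f\{\alpha+\delta\sin^2(\theta/2)\}=\tfrac12\sin M\theta,\qquad0\le\theta\le\pi.\tag{3.1}
$$

Let $V$ be uniform on $(0,1)$. The survival time is $1-V$, and everyone still at risk is censored at time $1-\alpha$. Under $P_\pm$, the first covariate takes values $\pm1$ with conditional mean $\pm f(V)$ given $V$. The other covariates are independent fair signs. All covariates are constant in time.

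Since $\int f=0$, the two covariate groups have equal hazards until the last $\delta$ units of follow-up. The hazard ratio then oscillates in a pattern that fewer than $M$ ordered events cannot detect.

**Proposition 1.** *For all $n\ge2$, $K\ge1$ and $\alpha\in[0,1/2]$, both $P_+$ and $P_-$ belong to $\mathcal P_\alpha$. The laws of their subset-rank data are within total variation distance $1/n_0$. The first coordinates of their least false coefficients are $\pm\beta_1$, where*

$$
|\beta_1|\ge\frac{\exp\{-6(\alpha nL)^{1/2}\}}{11\,nL}.\tag{3.2}
$$

Comparing (3.2) with $n_0^{-1/2}$ gives both thresholds of Theorem 1.

## 4. Discussions

Without proportional hazards, the admissible number of subsets is governed by the size of the last risk sets. A short fixed horizon, like the 30 days in the Medicare analysis of Wang and others, corresponds to fixed $\alpha$, and subsets of logarithmic size then suffice asymptotically. If the cohort is followed until nobody remains, no subset-rank estimator has a uniform guarantee with subsets of size $O(n_0^{1/2}/\log n_0)$.

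The lower bounds concern the unpenalized fit and are worst-case statements, with $P_\pm$ depending on $n_0$. They do not conflict with results that assume the Cox model. They also do not apply to methods that reshuffle subjects or exchange exact times. Corollary 1 uses the unrestricted time scale of $\mathcal P_\alpha$, so it says nothing about times known to lie on a coarse grid. We have proved it only for deterministic protocols.

The constants in $\mathrm{DAC}_{\rm poly}$ were chosen to shorten the proof, and we make no claim about its speed or accuracy at current sample sizes. The best constant in Theorem 1(b) and the effect of growing $p$ remain open.

## 5. Appendix

Below, $c$ and $C$ are positive constants depending only on $p,b,\kappa$. All stochastic orders are uniform over $\mathcal P_\alpha$.

### 5.1 Proof of Proposition 1

The following is the cancellation of Yang and Liu (2008), in the form that we need.

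**Lemma 1.** *If $j<M$ and $S\subseteq\{1,\dots,j\}$ has odd size, then*
$$\int_{0<\theta_1<\dots<\theta_j<\pi}\ \prod_{i=1}^j\sin\theta_i\prod_{i\in S}\sin M\theta_i\ d\theta_1\cdots d\theta_j=0 .$$

*Proof.* Let $J_i(\theta)$ be the integral of the factors with index at most $i$ over $0<\theta_1<\dots<\theta_i<\theta$, with $J_0=1$. We show by induction that $J_i$ is a linear combination of

* functions $\cos\{(gM+g')\theta\}$ with $g$ even, if $|S\cap\{1,\dots,i\}|$ is even;
* functions $\sin\{(gM+g')\theta\}$ with $g$ odd, otherwise.

Here $g,g'$ are integers and $|g'|\le i$.

By the induction hypothesis and the product formulas, $J_i'$ is a combination of sines with $g$ even in the first case, and of cosines with $g$ odd in the second. The sines integrate to cosines and a constant. The cosines have nonzero frequency because $i<M$, so they integrate to sines. This proves the claim, and $J_j(\pi)=0$ follows. ∎

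*Indistinguishability.* Suppose $j<M$ members of a subset have $V$ in the window. Their first covariates, listed by increasing $V$, equal $z_1,\dots,z_j$ with probability

$$j!\,(2\delta)^{-j}\int_{\alpha<u_1<\dots<u_j<\alpha+\delta}\prod_i\{1\pm z_if(u_i)\}\,du .$$

Expand the product. Only the terms with an odd number of factors $f$ depend on the sign. Since $du_i=(\delta/2)\sin\theta_i\,d\theta_i$, Lemma 1 shows that these terms vanish.

Now condition on which subjects lie in the window, on their relative order, and on the data of all other subjects. These have the same law under $P_+$ and $P_-$. Given $j$, they are independent of the ordered covariate list. The two sets of subset-rank data can therefore be coupled to agree unless some subset has at least $M$ members in the window.

That event is impossible if $M=n+1$. If $M=L$, its probability is at most $K(en\delta/M)^M\le Ke^{-L}\le1/n_0$.

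*Separation.* Set all coefficients but the first to zero. The other score coordinates then vanish, and $A$ is diagonal with remaining entries $1-\alpha$. It therefore suffices to treat $p=1$.

An event with $V=u$ has risk set $\{V\le u\}$, so (C2) holds. Under $P_+$, integration by parts and $\int f=0$ give

$$U(0)=\int_\alpha^1\Big\{f(u)-\frac1u\int_0^uf\Big\}du=\int f(u)\log u\,du .$$

Let $\sinh\zeta=(\alpha/\delta)^{1/2}$ and $\omega=e^{-2\zeta}$. In the window, $u=\delta|1-\omega e^{i\theta}|^2/(4\omega)$. Hence $\log u$ equals a constant minus $2\sum_{j\ge1}\omega^j\cos(j\theta)/j$ in $L^2(0,\pi)$, and

$$U(0)=-\frac{\pi\delta}{8}\Big(\frac{\omega^{M-1}}{M-1}-\frac{\omega^{M+1}}{M+1}\Big).$$

It follows that $\pi\omega^M/(32nM)\le|U(0)|\le1/10$.

For $u>\alpha+\delta$ the risk set is balanced, so $\frac14\operatorname{sech}^2\beta\le A(\beta)\le1$. Thus $U$ has a root $\beta_1$ with $|\beta_1|\ge|U(0)|$ and $\tanh|\beta_1|\le0.4$. In particular $|\beta_1|<1/2$ and $A(\beta_1)\ge0.21$, which proves (C1).

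Changing the sign of the covariate shows that the root under $P_-$ is $-\beta_1$. Finally, $2M\zeta\le2(8\alpha nM)^{1/2}\le6(\alpha nL)^{1/2}$, which gives (3.2). ∎

### 5.2 Estimates for the Subset Scores

To obtain bounds uniform on $\mathcal B=\{\beta\in\mathbb R^p:\|\beta\|_1\le b+1\}$, we work on the complex neighborhood

$$\mathcal G=\{\beta\in\mathbb C^p:\|\operatorname{Re}\beta\|_1<b+2,\ \|\operatorname{Im}\beta\|_1<\pi/4\}.$$

Put $a=e^{-2b-4}/2$. On $\mathcal G$, every subject at risk has $a\le|w_j|\le1/2$ and $|\arg w_j|\le\pi/4$. Therefore, for $0\le x\le1$,

$$
\Big|\sum w_j\Big|\ge\frac{\sum|w_j|}{\sqrt2},\qquad|1-xw_j|\le1-\frac{x|w_j|}3,\qquad|s|\ge\frac{ay}{\sqrt2},\qquad|1-s|\le1-\frac{ay}3.\tag{5.1}
$$

In particular, $\mu$ and all weighted means are bounded and holomorphic on $\mathcal G$. Write $R_i=|\mathcal R_i|$ and $\operatorname{Var}T=E\|T-ET\|^2$. We use four standard facts.

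* **(F1)** We have $P\{y(X)\le u\}\le u$. So for nonincreasing $g\ge0$, $Eg\{y(X)\}\le\int_0^1g$ and $E[\Delta g\{y(X)\}]\le\int_0^1g(u\vee\alpha)\,du$.
* **(F2)** Within a sample, the $j$th smallest of the numbers $R_i+1$ is at least $j$.
* **(F3)** If $T$ is a function of independent observations and $T_j$ does not depend on the $j$th, then $\operatorname{Var}T\le\sum_jE\|T-T_j\|^2$. This is the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).
* **(F4)** For a random holomorphic $H$, the mean value property and Cauchy's formula give
$$E\sup_{\mathcal B}(\|H\|^2+\|\partial H\|^2)\le C\sup_{\beta\in\mathcal G}E\|H(\beta)\|^2 .$$

Let $\psi_i^\circ=Z_i-\bar Z_\Omega$ be the ordinary score term. Let $\psi_i^1$ be (2.1) with $\rho_j=0$ for $j\ge1$, and put $d_i=\psi_i^1-\psi_i^\circ$.

**Lemma 2.** *On $\mathcal G$, for a sample $\Omega$ of any size, $\|d_i\|\le C/(R_i+1)$ and $\operatorname{Var}\sum_{i\in\Omega}\Delta_id_i\le C$.*

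*Proof.* We first prove the bound on $d_i$, and show that adding one control changes $d_i$ by at most $C/(R_i+1)^2$. Let $R=R_i\ge1$ and $v_j=Z_i-Z_j$. With indices ranging over the controls, define

$$W=\sum_jw_j,\quad Q=\sum_jw_jv_j,\quad\Pi(x)=\prod_j(1-xw_j),\quad\Gamma(x)=\Pi(x)\sum_j\frac{w_jv_j}{1-xw_j}.$$

Then $\psi_i^\circ=Q/(W+w_i)$. Writing $1/|S|=\int_0^1(1-x)^{|S|-1}dx$ in (2.1) gives $\psi_i^1=\int_0^1\Gamma(x)\,dx$. Telescoping the product and using (5.1), we have

$$|\Pi(x)-e^{-xW}|\le CRx^2e^{-cRx},\qquad\|\Gamma(x)-Qe^{-xW}\|\le C(Rx+R^2x^2)e^{-cRx}.$$

Hence both $\psi_i^1$ and $\psi_i^\circ$ equal $Q/W+O(1/R)$.

Adding a control $(w',v')$ changes $\psi_i^1$ and $\psi_i^\circ$ by

$$w'\int_0^1\{v'\Pi(x)-x\Gamma(x)\}\,dx\qquad\text{and}\qquad\frac{w'(v'-\psi_i^\circ)}{W+w_i+w'},$$

respectively. By the same estimates, both equal $w'(v'/W-Q/W^2)+O(R^{-2})$. For $R=0$ we have $d_i=0$, and the change is bounded by the case $R=1$.

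Deleting subject $j$ removes its own term and affects only other terms with $R_i\ge R_j$. By (F2), the sum changes by at most

$$\frac C{R_j+1}+C\sum_{i\ge1}\frac1{\max(i,R_j+1)^2}\le\frac{C'}{R_j+1}.$$

The variance bound follows from (F3) and (F2). ∎

This also bounds the bias of the ordinary score. For $|\Omega|=\nu$, both $E\{(R_i+1)^{-1}\mid D_i\}$ and $|1-s|^{\nu-1}$ are at most $C\min[1,1/\{\nu y(X_i)\}]$. Applying (2.2) to $\psi_i^1$ and using (F1), we obtain

$$
\sup_{\mathcal G}\|E\hat U_\Omega-U\|\le C\Lambda_\nu/\nu,\qquad\Lambda_\nu=1+\log\min(\nu,1/\alpha).\tag{5.2}
$$

Next let $F(t)=P(X\le t,\Delta=1)$. Suppressing $\beta$, define the influence function of Lin and Wei (1989),

$$\phi(D_j)=\Delta_j\{Z_j(X_j)-\mu(X_j)\}-\int\frac{w_j(t)\{Z_j(t)-\mu(t)\}}{s(t)}\,dF(t).$$

**Lemma 3.** *Uniformly in $\beta\in\mathcal G$ and in the law of $D$, we have $E\|\phi\|^4\le C$ and*
$$\operatorname{Var}\Big\{\nu\hat U_\Omega-\sum_{j\in\Omega}\phi(D_j)\Big\}=o(\nu)\qquad\text{as }\nu=|\Omega|\to\infty .$$

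*Proof.* Label one subject $0$. Its inclusion changes the unnormalized score by

$$\Phi=\Delta_0\{Z_0(X_0)-\bar Z_\Omega(X_0)\}-\sum_{i\ne0}\Delta_i\frac{w_0(X_i)\{Z_0(X_i)-\bar Z_{\Omega\setminus0}(X_i)\}}{W_\Omega(X_i)},$$

where $W_\Omega=\sum_{j\in\Omega}w_j$. By (F3) and symmetry, it suffices to show that $E\|\Phi-\phi(D_0)\|^2\to0$.

From (5.1), (F1) and (F2),

$$\|\phi(D_0)\|\le C\Big\{1+\log\frac1{y(X_0)}\Big\},\qquad\|\Phi\|\le C\Big\{1+\log\frac\nu{R_0+1}\Big\}.$$

The same facts and symmetry show that both have bounded fourth moments. The event $y(X_0)<\epsilon$ therefore contributes at most $C\epsilon^{1/2}$.

Suppose $y(X_0)\ge\epsilon$. Condition on $D_0$ and $D_i$, with $t=X_i\le X_0$ and possibly $i=0$. The sums $\nu^{-1}\sum w_j(t)$ and $\nu^{-1}\sum w_j(t)Z_j(t)$, with or without subject $0$, are within $C\nu^{-1/2}$ of $s$ and $s\mu$ in $L^4$. Also $|s|\ge c\epsilon$. Moreover, $\nu/|W_\Omega|$ has $L^4$ norm at most $C/\epsilon$, because $|W_\Omega|\ge c[1+\mathrm{Bin}\{\nu-2,y(t)\}]$.

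By Hölder's and Minkowski's inequalities, replacing the weighted means by $\mu$ and $W_\Omega$ by $\nu s$ changes $\Phi$ by at most $C_\epsilon\nu^{-1/2}$ in $L^2$. Given $D_0$, the resulting sum is $\nu^{-1}$ times a sum of $\nu-1$ independent terms, each bounded by $C/\epsilon$. Their common mean is the integral in $\phi(D_0)$. Thus

$$E\|\Phi-\phi(D_0)\|^2\le C\epsilon^{1/2}+C_\epsilon/\nu .$$

Let $\nu\to\infty$ and then $\epsilon\to0$. ∎

We record the consequences. By Lemma 3, (5.2) and (F4), $(\hat U_\Omega,\hat A_\Omega)$ is within $O_p(\nu^{-1/2})$ of $(U,A)$ uniformly on $\mathcal B$. All the information matrices are Lipschitz on $\mathcal B$, by Cauchy's formula. Concavity of the log PL and (C1) then give

$$
n_0^{1/2}(\tilde\beta_{\rm full}-\beta^*)=G+o_p(1),\qquad EG=0,\quad\operatorname{Var}G\le C,\tag{5.3}
$$

where $G=n_0^{1/2}A(\beta^*)^{-1}\{\hat U_{\rm full}(\beta^*)-E\hat U_{\rm full}(\beta^*)\}$.

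If $n\to\infty$, the same argument gives

$$
\|\beta^{[0]}-\beta^*\|+\sup_{\mathcal B}\big(\|\hat U_{\rm DAC}-U\|+\|\hat A_{\rm DAC}-A\|\big)=O_p(n^{-1/2}).\tag{5.4}
$$

In that case, since $\hat U_{\rm DAC}$ and $\hat U_{\rm full}$ have the same linear term in Lemma 3, we also have

$$
\sup_{\mathcal G}\operatorname{Var}(\hat U_{\rm DAC}-\hat U_{\rm full})=o(1/n_0).\tag{5.5}
$$

### 5.3 Proof of Theorem 1

*Necessity.* In (a), suppose $K$ is not $o(n_0^{1/2}\log n_0)$. Along a subsequence, $nL=O(n_0^{1/2})$ and so $\alpha nL=O(1)$. By (3.2), $n_0^{1/2}|\beta_1|$ is bounded away from zero there.

In (b), $K\ge200K^*$ implies $\alpha nL\le3h^2/200$ for large $n_0$. Then (3.2) gives $n_0^{1/2}|\beta_1|\ge e^{h/4}/h^2\to\infty$.

Suppose a subset-rank estimator reproduces the full-sample fit under $P_\pm$. By (5.3), its first coordinate satisfies

$$n_0^{1/2}\hat\beta_1=\pm n_0^{1/2}\beta_1+G_\pm+o_p(1),$$

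where $G_\pm$ have mean zero and bounded variance. Pass to a subsequence on which $G_\pm$ converge in law and $n_0^{1/2}\beta_1$ has a nonzero, possibly infinite, limit. The limits of $G_\pm$ have mean zero by uniform integrability.

If the limit of $n_0^{1/2}\beta_1$ is finite, the two limit laws of $n_0^{1/2}\hat\beta_1$ have different means. If it is infinite, the sign of $\hat\beta_1$ distinguishes $P_+$ from $P_-$. Both contradict the total variation bound in Proposition 1.

*Sufficiency: variance.* Both sufficient conditions imply $n\to\infty$.

As a polynomial in $v=\sin^2\theta$, the function $\{\sin k\theta/(k\sin\theta)\}^2$ has degree $k-1$ and all its roots in $[0,1]$. Its leading coefficient has modulus $4^{k-1}/k^2$. Hence

$$
0\le q(v)\le\min\{1,(k^2v)^{-l}\}\ \ (0\le v\le1),\qquad|q(v)|\le(4v)^m\ \ (v\ge1),\qquad\sum_j|q_j|\le8^m.\tag{5.6}
$$

Since $\binom{n-1}j\ge\{(n-1)/j\}^j$, we have $|\rho_j|\le8^m$. Also $\rho_j=0$ for $j>m$. Using $I(|S|\le m)\le6^{m-|S|}$ and (5.1), we find on $\mathcal G$ that

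$$\|\psi_i-\psi_i^1\|\le C48^m\prod_{j\in\mathcal R_i}\Big(\frac{|w_j|}6+1-\frac{|w_j|}3\Big)\le C48^me^{-aR_i/6}.$$

By (F2), these terms sum to at most $C48^m$ in each subset, and $48^{2m}\le n^{0.97}$. Independence of the subsets and Lemma 2 now give

$$\operatorname{Var}(\hat U_{\rm poly}-\hat U_{\rm DAC})\le CKn^{0.97}/n_0^2=o(1/n_0).$$

Combining this with (5.5), (F4) and (5.2) for the full sample yields

$$
\chi:=\sup_{\mathcal B}\|\hat U_{\rm poly}-\hat U_{\rm full}\|\le\sup_{\mathcal B}\|E\hat U_{\rm poly}-U\|+o_p(n_0^{-1/2}).\tag{5.7}
$$

*Sufficiency: bias.* For $\beta\in\mathcal B$, the number $x=s/(1-s)$ lies in $[ay,1]$. Under (2.3),

$$r(s)=(1+x)^{-(n-1)}q(v),\qquad v=x/\eta .$$

For $v\le1$ we use the first bound in (5.6). For $v>1$ we have $|r(s)|\le e^{-3mv}(4v)^m\le e^{-mv}$. Thus $|r(s)|\le\bar r(y)$, where

$$\bar r(u)=\min\{1,(k^2au/\eta)^{-l}\}+e^{-m/2}e^{-a(n-1)u/12}.$$

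By (2.2) and (F1), the bias term in (5.7) is at most

$$
C\int_0^1\min\Big[1,\Big\{\frac{k^2a(u\vee\alpha)}\eta\Big\}^{-l}\Big]du+\frac{Ce^{-m/2}}n.\tag{5.8}
$$

Take $c_b=10^{-5}a$. We check that the bias is $o(n_0^{-1/2})$ in each of the three tuning cases, for large $n_0$.

1. In (a), $l=2$ and $m\ge0.05\log n_0$. The integral is at most $2\eta/(ak^2)$, so (5.8) is $O\{1/(nm)\}=o(n_0^{-1/2})$.

2. In (b) with $h<(\log n_0)/100$, we have $n\ge h^2/(c_b\alpha\log n_0)\ge n_0^{0.49}/\log n_0$. Hence $m\ge0.05\log n_0$, and the second term of (5.8) is $O(n_0^{-0.515}\log n_0)$. Also $l\le3h\le m$, so $k\ge m/(6h)$ and
$$\frac{k^2a\alpha}\eta\ge\frac{a\alpha(n-1)m}{216h^2}\ge\frac a{8640c_b}\ge e .$$
The integral is therefore at most $2\alpha e^{-l}\le2n_0^{-1/2}e^{-h}=o(n_0^{-1/2})$.

3. In (b) with $h\ge(\log n_0)/100$, we have $r(s)=(1-s)^{n-1}$ and $a\alpha n\ge10\log n_0$. By (2.2) and (C2), the bias is at most $Ce^{-a\alpha(n-1)}\le C/n_0$.

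Thus $\chi=o_p(n_0^{-1/2})$.

*Sufficiency: iteration.* Let $E_\iota=\|\beta^{[\iota]}-\tilde\beta_{\rm full}\|$ and $\xi=\sup_{\mathcal B}\|\hat A_{\rm DAC}-\hat A_{\rm full}\|$. By Section 5.2, $E_0$ and $\xi$ are $O_p(n^{-1/2})$. With probability tending to one, $\hat A_{\rm DAC}\succeq\kappa I/2$ on a ball of fixed radius about $\beta^*$.

While the iterates stay in this ball, expanding $\hat U_{\rm full}$ about its root gives

$$E_\iota\le C(\xi+E_{\iota-1})E_{\iota-1}+C\chi .$$

Put $\tau=C(\xi+E_0+2C\chi)=O_p(n^{-1/2})$. With probability tending to one, induction shows that all iterates stay in the ball and satisfy $E_\iota\le\tau^\iota E_0+2C\chi$.

Since $P(\tau\le n^{-1/4})\to1$, our choice of $\mathcal I$ gives $E_{\mathcal I}=o_p(n_0^{-1/2})$. The bound also gives $E_2=O_p(n^{-3/2})+o_p(n_0^{-1/2})$, which proves the claim about two iterations. ∎

### 5.4 Proof of Theorem 2

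By (5.4), with probability tending to one, $\hat U_{\rm DAC}$ has a root $\check\beta$ within $O_p(n^{-1/2})$ of $\beta^*$. The $\mathrm{DAC}_{\rm lin}$ update is Newton's method for this root. Quadratic convergence and $\mathcal I\ge2$ give $\tilde\beta_{\rm lin}-\check\beta=O_p(n^{-2})$.

With probability tending to one, $\|\check\beta-\tilde\beta_{\rm full}\|$ lies between two constant multiples of $\|\hat U_{\rm DAC}(\tilde\beta_{\rm full})\|$. By (5.2) and (F4), the function $E\hat U_{\rm DAC}-E\hat U_{\rm full}$ has derivative $o(1)$ on $\mathcal B$. Hence (5.2), (5.3), (5.5) and (F4) give

$$\hat U_{\rm DAC}(\tilde\beta_{\rm full})=E\hat U_{\rm DAC}(\beta^*)+o_p(n_0^{-1/2}).$$

The expectation is $O(\Lambda_n/n)$ by (5.2), and the condition of the theorem says that $\Lambda_n/n=o(n_0^{-1/2})$. This proves sufficiency.

For necessity, it is enough to find a law with $\|E\hat U_{\rm DAC}(\beta^*)\|\ge c\Lambda_n/n$. Let $X=1-V$ with $V$ uniform, and let the covariates be independent fair signs, independent of $V$. Denote the first by $z$. Let $\sigma(u)$ equal $1$ on the left half of $(\alpha,1)$ and $-1$ on the right half. Set

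$$P(\Delta=1\mid V,Z)=I(V>\alpha)\{1/2+\sigma(V)z/4\}.$$

Then $\beta^*=0$ and $A(0)=(1-\alpha)I/2$, so this law belongs to $\mathcal P_\alpha$.

At $\beta=0$,

$$E(\psi_i^\circ\mid D_i)=Z_i\,E\Big(\frac{R_i}{R_i+1}\,\Big|\,D_i\Big)=Z_i\Big\{1-\frac1n\sum_{j=1}^n(1-V_i)^{j-1}\Big\}.$$

The first coordinate of $E\hat U_{\rm DAC}(0)$ is therefore

$$-\frac1{4n}\sum_{j=1}^n\frac{(1-\alpha)^j(1-2^{1-j})}j .$$

All summands are nonnegative, and those with $2\le j\le\min(n,1/\alpha)$ are at least $1/(8j)$. The sum is thus at least $c\Lambda_n$. ∎

### 5.5 Proof of Corollary 1

For sufficiency, the subsets transmit $\beta^{[0]}$ and their scores and information matrices, rounded to precision $1/n_0$. They stop and output zero if an iterate leaves $\mathcal B$. All transmitted quantities are bounded, so the protocol is finite. Rounding adds only $O(1/n_0)$ to $E_0$, $\xi$ and $\chi$ in Section 5.3.

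For necessity we use Ramsey's theorem, in the manner of Yao (1981). It states that any finite coloring of the $n$-element sets of positive integers is constant on the $n$-element subsets of some infinite set $H$.

Fix $n_0$ and a finite protocol, and restrict attention to constant covariates in $\{\pm1\}^p$. A subset affects the protocol only through its *reply table*, which lists its message for each possible state of the board. There are finitely many such tables.

Color $\{t_1<\dots<t_n\}$ by the list of reply tables obtained for every subset number and every assignment, to the $n$ subjects, of a time index in $\{1,\dots,n\}$, an event indicator and a covariate vector. Let $H$ be given by Ramsey's theorem. If a subset has fewer than $n$ distinct times, all in $H$, complete them with larger elements of $H$. This shows that, on data with times in $H$, every reply table depends only on the subset-rank data. On such data the protocol therefore equals a subset-rank estimator $\hat\beta'$.

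Modify $P_\pm$ by replacing $X$ with the $\lceil JX\rceil$th element of $H$, and let $J\to\infty$ with $n_0$ fixed. The probability that this changes the ordering of the $n_0$ times tends to zero. The functions $U$ and $A$ converge to those of $P_\pm$, for which (C1) holds strictly. Rounding can only increase $y(X)$. The modified laws therefore belong to $\mathcal P_\alpha$ for large $J$.

It follows that $P_\pm(n_0^{1/2}\|\hat\beta'-\tilde\beta_{\rm full}\|>\epsilon)$ is at most the corresponding worst-case probability for the protocol. A protocol that reproduces the full-sample fit would thus yield a subset-rank estimator that does so under $P_\pm$. Section 5.3 rules this out in the stated ranges of $K$. ∎
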